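# Learning to Control $k$ Disentangled Features from Entangled Observations Takes $\mathrm{poly}(k)$ Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that is given $k$ independently controllable features can reuse a few skills on exponentially many tasks. We prove that this exponential saving survives when the features are hidden. Each feature takes $m$ values, has $A$ actions and unknown stochastic dynamics, and is moved $h$ times per episode. Observations mix all features and any distractors arbitrarily. The agent knows only a class $\Phi$ that contains a correct decoder. On any sequence of tasks, including tasks in which order matters, its average payoff is within $\varepsilon$ of optimal after
$$(mAh)^{O(\log h)}\cdot\tilde O\big(k^4(k+\log|\Phi|)/\varepsilon^3\big)$$
episodes, however many different tasks occur. Earlier guarantees for arbitrary observations scale with the $m^k$ joint states. We also show that the cost becomes exponential in $k$ if the features share their actions, or if all learning must finish before the task is revealed. The results concern sample complexity, not computation.

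## 1 Introduction

Someone who can work each appliance in a kitchen does not have to practise on every combination of their settings. Much research on representations for reinforcement learning (RL) aims at the same economy. If the world consists of parts that can be changed separately, the experience needed to master it should grow with the number of parts, and not with the number of configurations.

Grimm et al. (2019) turned this aim into a pipeline: discover disentangled features, learn to control each one, and recombine the resulting skills. They showed that $km$ skills achieve exponentially many goals. Their theorem starts after the first two steps, with the features and their successor features given. It guarantees that a goal is achieved, not that it is achieved optimally, and it excludes tasks that prescribe an order. Their experiments also use ground-truth features.

This leaves open whether the whole pipeline saves anything. Features are learnt from observations, and an agent can visit only a vanishing fraction of the $m^k$ configurations. A decoder that is right on all of them can be wrong on the next one. Discovering the features might therefore use up the entire gain.

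The main contribution of this paper is to show that it does not. Theorem 4.4 gives an agent that starts without the features or their dynamics, and competes with the optimal policy that knows both, at a cost polynomial in $k$. The optimal policy may interleave its work on different features adaptively. We assume no reachability, mixing, determinism or identifiability, and no structure in the observations beyond decodability.

The proof never identifies the features. We show that if two hypotheses are hard to distinguish by experiment, then one's version of a feature can replace the other's inside *any* larger decision problem, with little change in value. Replacing the features one at a time makes errors add over $k$ rather than multiply.

**Related work.** Guarantees for composing skills assume that the features or basic value functions are supplied (Barreto et al., 2017; Grimm et al., 2019; Nangue Tasse et al., 2020; Alegre et al., 2025). Thomas et al. (2017) and Rodriguez-Sanchez et al. (2025) learn independently controllable factors, but do not bound the experience needed for control.

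Bounds for block MDPs are polynomial in the number of latent states (Du et al., 2019; Misra et al., 2020; Mhammedi et al., 2023). Other bounds depend on coverability coefficients (Xie et al., 2023; Amortila et al., 2024). Both quantities can be $m^k$ here, and Amortila et al. show that most kinds of tractable latent structure become intractable under rich observations. The closest positive result is by Misra et al. (2021). They allow the factors to interact, but require the observation to split into pieces that are each emitted by one factor. We know of no earlier bound polynomial in $k$ for stochastic features and arbitrary observations.

While one feature is being moved, the others act as exogenous noise. Published guarantees under such noise use nearly deterministic dynamics, factored observations or a simulator (Efroni et al., 2022a,b; Mhammedi et al., 2024). None of these is available here, so the appendix proves the single-feature estimate that we need. It borrows from multi-step inverse models the idea of conditioning on a later observation (Efroni et al., 2022a; Mhammedi et al., 2023).

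Three other ingredients are borrowed. Comparing processes through all tests goes back to De Nicola and Hennessy (1984). Acting greedily on averaged values is the QMDP rule of Littman et al. (1995). The passage from information gain to worst-case regret follows Russo and Van Roy (2016) and Bubeck et al. (2015); see also Foster et al. (2022) and Liu et al. (2025).

## 2 Background

**Disentangled worlds.** Let $k\ge1$ and $m,A,h\ge2$. Feature $i\in[k]$ has a value $s^i\in[m]$ and a clock in $\{0,\dots,h\}$, initially $0$. A *move* $(i,a)$, with $a\in[A]$, is available when the clock $t$ of feature $i$ is below $h$. It draws a new value from $P^i_t(\cdot\mid s^i,a)$ using fresh randomness, advances that clock, and changes nothing else. An episode has $kh$ moves, in an order chosen by the agent. One of the actions may be to do nothing. The kernels $P$ are unknown.

This is independent controllability at the level of primitive actions. Grimm et al. instead state their condition for optimal policies.

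**Entangled observations.** The agent knows a finite class $\Phi$ of maps from observations to $[m]^k$. One of them, $\phi$, is correct. Each episode has a hidden *scene* $e$. It specifies the initial state and an observation $e(\tau,s)$ for every clock vector $\tau$ and state $s$, subject only to
$$\phi(e(\tau,s))=s .$$
Emission noise, and distractors that evolve independently of the agent, are covered by sampling their randomness in advance. Our agent uses an observation $x$ only through the list $(\psi(x))_{\psi\in\Phi}$. We may therefore take the observation space to be the finite set $([m]^k)^\Phi$.

**Tasks.** A task is a pair $(c,F)$, announced at the start of the episode. A move $(i,a)$ that takes feature $i$ from $s$ to $s'$ at clock $t$ reveals a *signal* $c^i_t(s,a,s')$. The payoff $F\in[0,1]$ is an arbitrary function of the sequence of moves and signals. Tasks come from a finite family, whose size enters none of our bounds. Two examples are the following.

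- *Linear tasks.* Grimm et al. use rewards $r_w(s)=\sum_{i,j}w_{ij}\mathbf 1\{s^i=j\}$, which include their $(m+1)^k$ goals. Take the signal to be $w_{is'}-w_{is}$, the change in the scalar reward. The discounted return is a function of these signals plus a term that the agent cannot affect. After rescaling, this is a task in our sense, and the agent needs to see only the scalar reward.
- *Ordered tasks.* Let the signal be a bit that says whether a subgoal was just met. Then $F$ can express any order of subgoals, deadline, shared budget or logical condition.

A *history* $u$ lists the observations, moves and signals of the current episode and ends with an observation. A policy maps histories to distributions over moves.

**Regret.** The pair $(\phi,P)$ is fixed. Before each episode an adversary, who sees all earlier episodes, chooses the task and the scene. Let $\mathrm{Opt}_n$ be the largest expected payoff in episode $n$ for a policy that knows $P$ and sees the true state. Let $F_n$ be the agent's payoff. The regret is $\sum_{n\le T}\mathbb E[\mathrm{Opt}_n-F_n]$.

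## 3 Endogenous RL without Given Features

We first describe an agent that has a prior over worlds. The minimax theorem will remove the prior.

**Representation learning.** A *model* is a pair $\theta=(\phi,P)$ from a finite set $\Theta$. After the task is announced, the agent forms its posterior over the model and the current scene.

**Intrinsic RL.** With probability $\alpha$, the agent ignores the payoff. It runs a policy that maximises the mutual information between $\theta$ and the trajectory. It seeks no information about the scene for its own sake.

**Task solving.** Let $Q_\theta(u,\mathsf a)$ be the optimal expected payoff in model $\theta$ after making move $\mathsf a$. The current state is obtained by applying $\phi$ to the last observation of $u$, and the earlier moves and signals are those recorded in $u$. This defines $Q_\theta$ for every history. With probability $1-\alpha$, the agent runs
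$$\bar\pi(u)\in\arg\max_{\mathsf a}\ \mathbb E_\theta\,Q_\theta(u,\mathsf a),\tag{1}$$
where the expectation uses the posterior from the start of the episode.

## 4 Theoretical Results

Until Theorem 4.4, fix a task and any joint distribution of $(\theta,e)$. Let $\theta'$ be an independent copy of $\theta$. A prime on a quantity defined from a model means that it is computed from $\theta'$. For a policy $\rho$, let $\mathbb P^\rho_\theta$ be the law of the observed trajectory given $\theta$, with the scene averaged out. Put
$$\delta=\sup_\rho\ \mathbb E\,\|\mathbb P^\rho_\theta-\mathbb P^\rho_{\theta'}\|_1 .\tag{2}$$
The policy in (2) may depend on the distribution, but not on $\theta$ or $\theta'$. We will show that $\bar\pi$ is nearly optimal when $\delta$ is small. The constants are
$$\kappa=2^{15}m^7A^3h^3,\qquad \Lambda=(2\kappa)^{3+\lceil\log_2h\rceil}=(mAh)^{O(\log h)} .$$

### Probing one feature

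Fix a feature $i$ and drop it from the notation. Let $\ell(x)$ and $\ell'(x)$ be the values that $\theta$ and $\theta'$ assign to it at observation $x$. We call these *labels*.

A *lead-in at clock $b$* consists of a policy $\rho$ and a set $\mathcal U$ of histories in which the feature has clock $b$, none of them a prefix of another. It does not depend on $\theta$ or $\theta'$. Sums over $u$ range over $\mathcal U$. We write $p(u)=\mathbb P_\theta^\rho(u)$, and $s_b$ for the label under $\ell$ of the last observation of $u$.

After $u$ we move only feature $i$. Given $\theta$, $u$ and $e$, the observation shown at clock $t$ in value $s$ is then fixed. Call it $e_t(s)$. For an observation $x$ at clock $t$, define
$$K(u,x)=\Pr\big[u\text{ occurs and }e_t(\ell(x))=x\mid\theta\big].$$
Define $K(u,x,x')$ and $K(u,x,x',y)$ in the same way, with one condition for each observation at its own clock. The clocks will be clear from context. Since the scene supplies exactly one observation for each value,
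$$\text{summing }K\text{ over all observations with one fixed label deletes that argument.}\tag{3}$$
For example, $\sum_{x:\ell(x)=s}K(u,x)=p(u)$ for every $s$.

Let $V_{t,v}(s,j)$ be the largest probability of having value $j$ at clock $v$, starting from $s$ at clock $t$. For $t<v$, define
$$q_{t,v}(s,a,j)=\frac{\sum_{s'}P_t(s'\mid s,a)V_{t+1,v}(s',j)}{V_{t,v}(s,j)},\qquad 
\sigma_{t,v}(a\mid s,j)\propto\big(1-2h(1-q_{t,v}(s,a,j))\big)_+ ,$$
with $q=1$ when the denominator is zero. Thus $0\le q\le1$ and $\max_aq=1$. The *skill* $\sigma$ uses only actions with $q\ge1-1/(2h)$. It therefore reaches $j$ with probability between $V_{t,v}(s,j)/2$ and $V_{t,v}(s,j)$.

A *probe* of a clock interval $[b,v]$ divides it into at most three *skill segments* and at most one *free step*. It defines a measure $\mu_\theta$ on the continuations of histories $u\in\mathcal U$ up to clock $v$. The mass of a trajectory is the product of:

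- $p(u)$;
- the probability, given $\theta$ and $u$, of its observations and signals when its actions are played;
- $\prod_{t=t_1}^{t_2-1}\sigma_{t,t_2}(a_t\mid\ell(x_t),\ell(x_{t_2}))$ for each skill segment $[t_1,t_2]$.

At the free step every action has weight one. Each segment is weighted as though it had been aimed at the value where it ended, so $\mu_\theta$ need not have total mass one.

These weights depend only on labels and actions, and the transition noise is independent of $(u,e)$. Hence a marginal of $\mu_\theta$ on $u$ and some observations equals $K$ times a weight computed in the $m$-state process alone.

**Lemma 4.1.** *For every feature, lead-in and probe,*
$$\mathbb E\|\mu_\theta-\mu_{\theta'}\|_1\le\eta:=24Am^3h\,(2\kappa)^{1+\lceil\log_2h\rceil}\,\delta .$$

The lemma does not follow directly from (2), because each model uses its own skills. It is proved in Appendix A.

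### Exchanging one feature

A *test* is a finite decision process to which the feature is attached. It has its own state $z$, with a fixed initial value, and $z$ determines which decisions are available. A decision may include one action on the feature. The next $z$ is drawn from a kernel that depends only on $z$, the decision, and the signal if there is one. The test ends after boundedly many decisions, never moves the feature beyond clock $h$, and pays an amount in $[0,1]$ determined by the final $z$. The controller sees both $z$ and the value of the feature. There is no bound on the size of a test.

For a history $u$, attach the feature as $\theta$ describes it, starting from its current clock and its label under $\theta$. Do the same for $\theta'$. Let $d_i(u)$ be the supremum, over all tests, of the absolute difference between the two optimal payoffs.

**Lemma 4.2.** *For every lead-in, $\ \mathbb E\sum_up(u)\,d_i(u)\le9h\eta$.*

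*Proof.* Write $P_t(s',o\mid s,a)$ for the joint law of the next value and the signal. For $b\le t<h$, use the probe with skill segment $[b,t]$ followed by a free step. Let $f_t(s)\ge V_{b,t}(s_b,s)/2$ be the probability that the skill aimed at $s$ reaches it. With $s=\ell(x)$, the marginal on $u$ and the free step is
$$J_t(u,x,a,o,x')=K(u,x,x')\,f_t(s)\,P_t(\ell(x'),o\mid s,a).$$
By (3), $\sum_{o,x'}J_t=K(u,x)f_t(s)$. We measure how badly $\theta'$ predicts its own next label and the signal:
$$R_t(u,s,a)=\sum_{x:\ell(x)=s}\ \sum_{j,o}\Big|\sum_{x':\ell'(x')=j}J_t(u,x,a,o,x')-P'_t(j,o\mid\ell'(x),a)\sum_{\tilde o,x'}J_t(u,x,a,\tilde o,x')\Big| .$$
Each expression inside the absolute value vanishes if $J_t$ is replaced by $J'_t$. Therefore
$$\sum_{u,s,a}R_t(u,s,a)\le2\|J_t-J_t'\|_1.\tag{4}$$

Fix $u$ and a test. Let $W_t(s,z)$ and $W'_t(s,z)$ be its optimal values under the two models when the feature has clock $t$. Set
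$$\Delta_t(s,z)=\sum_{x:\ell(x)=s}K(u,x)\big(W_t(s,z)-W'_t(\ell'(x),z)\big).$$
This is zero when the test has ended. Otherwise, suppose $f_t(s)>0$, take a decision that is optimal for $W_t(s,z)$, and use the same decision to bound $W'_t$ from below.

If the decision does not move the feature, we get $\Delta_t(s,z)\le\mathbb E_{z'}\Delta_t(s,z')$.

If it applies action $a$, let $w(j,o)\in[0,1]$ be the mean of $W'_{t+1}(j,z')$ given the signal $o$. Then
$$\begin{aligned}
\sum_{x:\ell(x)=s}K(u,x)W'_t(\ell'(x),z)
&\ge\sum_{x:\ell(x)=s}K(u,x)\sum_{j,o}P'_t(j,o\mid\ell'(x),a)\,w(j,o)\\
&\ge\sum_{x',o}K(u,x')\,P_t(\ell(x'),o\mid s,a)\,w(\ell'(x'),o)-\frac{R_t(u,s,a)}{f_t(s)} .
\end{aligned}$$
The second line uses the definition of $R_t$, followed by (3). Subtracting this from $p(u)$ times the Bellman equation for $W$ gives
$$\Delta_t(s,z)\le\mathbb E_{s',z'}\Delta_{t+1}(s',z')+R_t(u,s,a)/f_t(s),$$
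where $(s',z')$ follows the dynamics of $\theta$.

Now unroll along the optimal controller for $W$. The probability that it moves the feature at clock $t$ from value $s$ is at most $V_{b,t}(s_b,s)\le2f_t(s)$. In particular, it visits only values with $f_t(s)>0$. At clock $b$ the observation $x_b$ is determined by $u$. Hence
$$p(u)\big(W_b(\ell(x_b),z_0)-W'_b(\ell'(x_b),z_0)\big)\le2\sum_{t,s,a}R_t(u,s,a).$$

The right side does not depend on the test. Let $d^+(u)$ be the supremum of $W_b-W_b'$ over tests, and let $d^-(u)$ be the supremum of $W'_b-W_b$. Both lie in $[0,1]$. By (4) and Lemma 4.1, $\mathbb E\sum_up(u)d^+(u)\le4h\eta$. By symmetry, $\mathbb E\sum_up'(u)d^-(u)\le4h\eta$. Replacing $p'$ by $p$ costs at most $\delta\le\eta$. Since $d_i\le d^++d^-$, the lemma follows. ∎

The tests in this lemma are never run. A probe of one feature, with the others frozen, certifies that feature for every way in which it could later be interleaved with them.

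### Guarantees for all tasks

**Lemma 4.3.** *The policy (1) satisfies $\mathbb E[\mathrm{Opt}-F]\le k^2\Lambda\delta$.*

*Proof.* Fix a history $u$ and a move $\mathsf a$. For $0\le i\le k$, form a hybrid model in which features $1,\dots,i$ take their current labels and kernels from $\theta'$, and the other features take theirs from $\theta$. Let $Q^{(i)}$ be its optimal payoff after move $\mathsf a$. Then $Q^{(0)}=Q_\theta(u,\mathsf a)$ and $Q^{(k)}=Q_{\theta'}(u,\mathsf a)$.

Hybrids $i-1$ and $i$ differ only in feature $i$. The other features, all the clocks, and the record of moves and signals form the state of a test whose first decision is forced to be $\mathsf a$. So $|Q^{(i)}-Q^{(i-1)}|\le d_i(u)$, and
$$\max_{\mathsf a}|Q_\theta(u,\mathsf a)-Q_{\theta'}(u,\mathsf a)|\le\sum_{i=1}^kd_i(u).\tag{5}$$

Let $u_n$ be the history after $n$ moves of $\bar\pi$ in world $(\theta,e)$. The policy $\bar\pi$ does not depend on $\theta$ or $\theta'$. Thus, for each $b<h$, the histories of length $n$ in which feature $i$ has clock $b$ form a lead-in. At clock $h$ we have $d_i=0$. Lemma 4.2 therefore gives $\mathbb E\,d_i(u_n)\le9h^2\eta$.

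Write $\bar Q=\mathbb E_{\theta'}Q_{\theta'}$. Telescoping the optimal values, and using that $\bar\pi$ is greedy for $\bar Q$,
$$\begin{aligned}
\mathbb E[\mathrm{Opt}-F]&=\sum_{n<kh}\mathbb E\big[\max_{\mathsf a}Q_\theta(u_n,\mathsf a)-Q_\theta(u_n,\bar\pi(u_n))\big]\\
&\le2\sum_{n<kh}\mathbb E\max_{\mathsf a}|Q_\theta(u_n,\mathsf a)-\bar Q(u_n,\mathsf a)| .
\end{aligned}$$
By Jensen's inequality and (5), this is at most $18k^2h^3\eta$. Finally, $18h^3\eta\le\Lambda\delta$ because $432Am^3h^4\le(2\kappa)^2$. ∎

The models have to agree only along the trajectories of $\bar\pi$. This is why the agent never needs to cover the joint state space.

**Theorem 4.4.** *Let $T\ge1$ and $N=\ln|\Phi|+km^2Ah\ln(1+kmhT^2)$.*

*(a) There is an agent whose regret, for every $\phi\in\Phi$, every $P$ and every adversary, is at most*
$$4\,(k^4\Lambda^2N)^{1/3}\,T^{2/3}+3 .$$

*(b) Suppose that the pairs of task and scene are drawn independently from an unknown distribution. There is an agent that, after $T$ episodes, outputs a map from tasks to policies whose expected suboptimality on a fresh pair is at most*
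$$k^2\Lambda\sqrt{8N/T}+3/T .$$

*Proof.* Let $M=kmhT^2$. Let $\Theta$ consist of the pairs $(\phi,P)$ in which all transition probabilities are multiples of $1/M$. Then $\ln|\Theta|\le N$. Assume for now that the true model lies in $\Theta$.

(a) Consider the zero-sum game whose payoff is the regret. A pure strategy of the agent maps everything it has seen to a move. A pure strategy of its opponent is a model, together with a rule that chooses the task and scene from earlier episodes. Both sets are finite. By von Neumann's minimax theorem, it suffices to bound the regret against each known distribution over the opponent's strategies.

Against such a distribution, use the agent of Section 3. Condition on everything seen before episode $n$, including its task. Let $\mathcal I_n$ be the largest conditional mutual information between $\theta$ and the trajectory that a policy can attain. Pinsker's inequality and the triangle inequality show that the posterior has $\delta\le\sqrt{8\mathcal I_n}$. The agent attains $\mathcal I_n$ with probability $\alpha$, so the chain rule gives
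$$\alpha\sum_n\mathbb E\,\mathcal I_n\le\ln|\Theta|\le N.$$
By Lemma 4.3 and Cauchy–Schwarz, the regret is at most
$$\alpha T+k^2\Lambda\sqrt{8TN/\alpha}.$$
Taking $\alpha=(8k^4\Lambda^2N/T)^{1/3}$ gives $4(k^4\Lambda^2N)^{1/3}T^{2/3}$. If this $\alpha$ exceeds one, the bound exceeds $T$ and holds trivially.

(b) Change the game as follows. Before episode $n$, the agent privately commits to a map from tasks to deterministic policies. It may then play the episode as it likes. It is charged the suboptimality of the committed map on that episode's task and scene.

Against a known distribution, the agent commits to (1), computed for each task from the posterior given that task. It then always plays to maximise information. The calculation above, with $\alpha=1$, bounds the average charge by $k^2\Lambda\sqrt{8N/T}$. The minimax theorem gives one agent with this bound against every opponent. When the pairs are independent, the $n$th commitment is independent of the $n$th pair. So the agent can output a uniformly chosen commitment.

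It remains to treat general $P$. Round each transition distribution to the grid, changing it by at most $m/M$ in total variation. The two interactions have $khT$ moves, so they can be coupled to agree with probability at least $1-1/T$. The value of any policy in one episode changes by at most $1/T^2$. These changes add at most $3$ in (a) and $3/T$ in (b). ∎

Solving (a) for $T$ gives the bound in the abstract. In the setting of (b), the factor $\varepsilon^{-3}$ improves to $\varepsilon^{-2}$.

**Features that move in parallel.** The theorem also holds if each of $h$ steps advances all the features, each with its own action and signal. During a probe of feature $i$, give the other features a fixed action and count their transition noise as part of the scene. The maps $e_t(\cdot)$ are again unaffected by what happens to feature $i$, and the proofs are otherwise unchanged.

## 5 Two Hard Worlds

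The following examples show that two aspects of Theorem 4.4 cannot simply be dropped.

**Independent dynamics are not enough.** The first example is a version of the familiar combination lock (compare Krishnamurthy et al., 2016; Amortila et al., 2024).

**Proposition 5.1.** *Let $k\ge3$. Suppose that the features move in parallel and independently, but all receive the same action. There is a family of worlds with $m=3$, $A=2$, $h=k-1$ and $|\Phi|=2^{k-1}$ on which every agent has worst-case regret at least $T/2$ for $T\le2^{k-2}$.*

*Proof.* Choose a password $g\in\{0,1\}^{k-1}$ uniformly. Feature $t<k$ is blank until step $t$, when it stores the action. Feature $k$ equals $1$ until some action differs from the corresponding bit of $g$, and equals $0$ afterwards. The observation shows the first $k-1$ features, from which a decoder $\phi_g$ computes the last. The only informative signal is the final value of feature $k$, which is also the payoff.

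Each episode tests one password and reveals nothing else. So the agent succeeds in episode $n$ with probability at most $n/2^{k-1}\le1/2$, whereas the optimal payoff is $1$. ∎

With separate actions and the same parameters, Theorem 4.4 needs only $k^{O(\log k)}$ episodes for any fixed accuracy.

**Learning cannot finish before the task is known.** Grimm et al. place all feature learning in a stage that precedes the tasks. Our agent keeps testing its representation in the configurations to which tasks lead it. For arbitrary observations, this is unavoidable.

**Proposition 5.2.** *There is a family of disentangled worlds with $m=3$, $A=h=2$, $|\Phi|=2^{k-1}+1$ and a fixed signal map, with the following property. If an agent explores for $T\le2^k/(8k)$ episodes before being told the payoff $F$, then for some world and task its next episode is suboptimal by at least $1/4$.*

*Proof.* Each of the first $k-1$ features starts at $0$ and is set to the action applied to it, which is $0$ or $1$. Feature $k$ starts blank. Its first move gives it a uniform bit $\xi$, and its second move signals whether the action equals $\xi$.

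In world $\emptyset$ the observation is the state. World $g\in\{0,1\}^{k-1}$ is the same, except that $\xi$ is displayed inverted whenever the other features equal $g$. Task $F_g$ pays $1$ if the agent first uses all moves of the other features, leaving them at $g$, and then draws $\xi$ and names it correctly. Otherwise it pays $0$. The optimal payoff is $1$.

Exploration in world $\emptyset$ visits at most $2kT$ configurations of the first $k-1$ features. So some $g$ is visited with probability at most $2kT/2^{k-1}\le1/2$. Couple worlds $\emptyset$ and $g$ so that they agree until $g$ is visited. If exploration never visits $g$, couple the next episode so that the displayed bits agree. The agent then acts identically in both worlds while their true bits differ, so it succeeds in at most one. The two success probabilities therefore sum to at most $3/2$. ∎

## 6 Conclusions

Independent controllability gives an exponential saving in experience even when the cost of learning the representation is counted. The saving holds for stochastic features, arbitrary decodable observations, ordered tasks and near-optimal control. It can disappear when the features evolve independently but cannot be acted on separately.

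Several limits remain. Our bound is polynomial in $k$, but only quasi-polynomial in the size of a single feature. The agent is told which actions belong together. Features may not depend on each other, so moving an object by first standing on it, as in Spriteworld, is not covered. Finally, the agent is obtained by solving a very large finite game, and it plans in the product model instead of using generalised policy improvement. Finding a computationally efficient agent with a comparable guarantee is open.

## A Appendix

We prove Lemma 4.1 by doubling the length of the interval. Agreement of short skills implies agreement of probes, and agreement of probes implies agreement of skills twice as long.

We use two elementary facts. For $t\le r\le v$,
$$V_{t,v}(s,j)\le\sum_{s'}V_{t,r}(s,s')V_{r,v}(s',j)\le mV_{t,v}(s,j).\tag{6}$$
The first inequality follows by conditioning on the value at clock $r$. The second holds because each term is at most $V_{t,v}(s,j)$. Also, the unnormalised weights defining a skill sum to at least one and are $2h$-Lipschitz in $q$. So two vectors $q,q'$ over actions give skills with
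$$\|\sigma-\sigma'\|_1\le4h\|q-q'\|_1.\tag{7}$$

For a clock interval $[b,v]$, define the disagreement
$$G(u,e)=\sum_{t=b}^{v-1}\sum_{s,j}V_{b,t}(s_b,s)V_{t,v}(s,j)\sum_a\big|q_{t,v}(s,a,j)-q'_{t,v}\big(\ell'(e_t(s)),a,\ell'(e_v(j))\big)\big| .$$
Let $D(L)$ be the supremum of $\mathbb E\,G$ over features, intervals of length at most $L$, and lead-ins. Here $u$ is generated in world $(\theta,e)$, and $G$ counts as zero if no history in $\mathcal U$ occurs.

### A.1 From skills to probes

**Lemma A.1.** *If every skill segment of a probe has length at most $L$, then*
$$\mathbb E\|\mu_\theta-\mu_{\theta'}\|_1\le\eta_L:=24Am^3h\,(D(L)+\delta).$$

*Proof.* For each skill segment, draw a separate independent copy $\hat\theta$ of $\theta$. Working from left to right, replace the segment's weight in $\mu_\theta$ by
$$\prod_t\hat\sigma_{t,t_2}\big(a_t\mid\hat\ell(x_t),\hat\ell(x_{t_2})\big)\ \le\ \sum_{j=1}^m\prod_t\hat\sigma_{t,t_2}\big(a_t\mid\hat\ell(x_t),j\big).\tag{8}$$
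The right side is the sum of the action probabilities of $m$ ordinary policies, none of which depends on $\theta$. Similarly, the weight of a free step is $A$ times that of the uniform policy.

Consider one replacement. Fix the scene, the history up to $t_1$, and the final value $j$. The final observation $e_{t_2}(j)$ is then fixed, so both the old and the new weights are Markov policies on $[m]$. Change one into the other one step at a time. At step $t$, the weight of arriving at $s$ is at most $V_{t_1,t}(s_{t_1},s)$. After any action, the weight of continuing to $j$ is at most $V_{t,t_2}(s,j)$. Summing over $t,s,j$ and using (7), the change in $\ell_1$ norm is at most $4hG$. Here $G$ is taken for the interval $[t_1,t_2]$ and the pair $(\theta,\hat\theta)$.

Each later segment multiplies mass by at most $m$. By (8), each earlier segment is dominated by $m$ ordinary policies. These extend the lead-in, and they are independent of $\theta$ and of the current $\hat\theta$. The free step contributes a factor of at most $A$. So one replacement costs at most $4hAm^2D(L)$ in expectation.

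Make the same replacements in $\mu_{\theta'}$. There are at most six replacements in all. The two resulting measures use the same action weights, which are dominated by a sum of at most $Am^3$ policies independent of $(\theta,\theta')$. By (2), their expected distance is at most $Am^3\delta$. ∎

### A.2 From probes to longer skills

**Lemma A.2.** *We have $D(1)\le2A^2\delta$ and $D(2L)\le\kappa\,(D(L)+\delta)$.*

*Proof.* For an interval $[b,b+1]$, use a single free step. Its marginal is $J(u,a,y)=K(u,y)P_b(\ell(y)\mid s_b,a)$, and $\mathbb E\|J-J'\|_1\le A\delta$ by (2). Put $B=\max_aJ=KV_{b,b+1}$. Then $J=Bq$ and $J'=B'q'$, so
$$B|q-q'|\le|J-J'|+|B-B'|.$$
Summing over $u,a,y$ gives $\mathbb E\,G\le(1+A)A\delta$, which proves the first claim.

Now let $v-b\le2L$. Choose a cut point $\beta$ so that $[b,\beta]$ and $[\beta,v]$ have length at most $L$.

*Step 1: an identity satisfied by each model.* For $b\le t\le v$, take the probe obtained by cutting $[b,v]$ at $\beta$ and $t$. For $t<v$, also take the probe obtained by cutting at $\beta$, $t$ and $t+1$, with $[t,t+1]$ as the free step. Let $x,x',y$ be the observations at clocks $t,t+1,v$, and let $s,s',j$ be their labels under $\ell$. The marginals of the two probes are
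$$\begin{aligned}
I_t(u,x,y)&=K(u,x,y)\,f_t(s)\,g_t(s,j),\\
J_t(u,x,a,x',y)&=K(u,x,x',y)\,f_t(s)\,P_t(s'\mid s,a)\,g_{t+1}(s',j).
\end{aligned}$$
Here $f_t(s)$ is the total weight of going from $s_b$ to $s$ over $[b,t]$, and $g_t(s,j)$ is that of going from $s$ to $j$ over $[t,v]$. Each involves at most two skill segments. By (6),
$$\tfrac14V_{b,t}(s_b,s)\le f_t(s)\le mV_{b,t}(s_b,s),\qquad\tfrac14V_{t,v}(s,j)\le g_t(s,j)\le mV_{t,v}(s,j).\tag{9}$$
It follows from (6) and (9) that, for $r\ge t$,
$$\sum_sf_t(s)V_{t,r}(s,s')\le4m^2f_r(s').\tag{10}$$
Lemma A.1 bounds both $\mathbb E\|I_t-I'_t\|_1$ and $\mathbb E\|J_t-J'_t\|_1$ by $\eta_L$.

Put $U_t(x,y)=V_{t,v}(s,j)/g_t(s,j)$, with $0/0=1$. Then $0\le U_t\le4$ and $U_v\equiv1$. Abbreviate $q_t(a)=q_{t,v}(s,a,j)$. By (3) and the definition of $q$,
$$\sum_{x'}J_t(u,x,a,x',y)\,U_{t+1}(x',y)=I_t(u,x,y)\,U_t(x,y)\,q_t(a).\tag{11}$$
The same identity holds for $\theta'$. Therefore the residual
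$$R_t(u,x,a,y)=\Big|\sum_{x'}J_tU'_{t+1}-I_tU'_tq'_t(a)\Big|$$
is at most $4\sum_{x'}|J_t-J'_t|+4|I_t-I'_t|$. This gives
$$\mathbb E\|R_t\|_1\le8A\eta_L.\tag{12}$$

*Step 2: the functions $U$ and $U'$ agree.* Choose $a^*=a^*_t(s,j)$ with $q_t(a^*)=1$. Since $q'_t\le1$, identity (11) gives
$$I_t\,(U_t-U'_t)_+\le\sum_{x'}J_t(u,x,a^*,x',y)\,(U_{t+1}-U'_{t+1})_++R_t(u,x,a^*,y).\tag{13}$$
Fix $u$ and $j$. With sums taken over $x$ of label $s$ and $y$ of label $j$, define
$$\Gamma_t(s)=\sum_{x,y}K(u,x,y)\,g_t(s,j)\,(U_t-U'_t)_+,\qquad \bar R_t(s)=\sum_{x,y}R_t(u,x,a^*,y).$$
The action $a^*$ is the same for all terms of these sums. Summing (13) and applying (3), we get, whenever $f_t(s)>0$,
$$\Gamma_t(s)\le\sum_{s'}P_t(s'\mid s,a^*)\,\Gamma_{t+1}(s')+\bar R_t(s)/f_t(s).$$
By (9), every successor of such an $s$ has $f_{t+1}>0$. Also $\Gamma_v=0$. Unrolling gives
$$\Gamma_t(s)\le\sum_{r=t}^{v-1}\ \sum_{s':f_r(s')>0}V_{t,r}(s,s')\,\bar R_r(s')/f_r(s').$$
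Multiply by $f_t(s)$, sum over $s$ using (10), and then sum over $u$ and $j$. With (12), this yields
$$\mathbb E\sum_{u,x,y}I_t\,(U_t-U_t')_+\le32m^2hA\,\eta_L .$$
By symmetry, the same bound holds for $I'_t(U'_t-U_t)_+$. Replacing $I_t'$ by $I_t$ in that expression costs at most $4\eta_L$. Thus, for every $t$,
$$\mathbb E\sum_{u,x,y}I_t\,|U_t-U'_t|\le65m^2hA\,\eta_L.\tag{14}$$

*Step 3: the functions $q$ and $q'$ agree.* By (11) and the definition of $R_t$,
$$I_tU_t\,|q_t(a)-q'_t(a)|\le\sum_{x'}J_t\,|U_{t+1}-U'_{t+1}|+R_t+I_t\,|U_t-U'_t| .$$
By (3) and (10), $\sum_xJ_t(u,x,a,x',y)\le4m^2I_{t+1}(u,x',y)$ for each $a$. Summing, and applying (12) and (14),
$$\mathbb E\sum_{u,x,y,a}I_tU_t\,|q_t(a)-q'_t(a)|\le326\,m^4hA^2\,\eta_L.$$
Finally, (9) gives $KV_{b,t}V_{t,v}\le4I_tU_t$. Summing over at most $h$ values of $t$,
$$\mathbb E\,G\le1304\,m^4h^2A^2\,\eta_L\le\kappa\,(D(L)+\delta).\qquad∎$$

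*Proof of Lemma 4.1.* Lemma A.2 gives $D(1)+\delta\le2\kappa\delta$ and $D(2L)+\delta\le2\kappa(D(L)+\delta)$. Hence $D(h)+\delta\le(2\kappa)^{1+\lceil\log_2h\rceil}\delta$. Apply Lemma A.1 with $L=h$. ∎
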